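# Near-Optimal Traffic of Span Protocols in Nonconvex Decentralized Federated Learning, for Every Network and Every Dissimilarity Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**—Probabilistic schemes for decentralized federated learning (DFL) choose how often to use each link from bandwidth budgets and pairwise differences between the workers' data. We determine how much traffic this task requires. The losses are smooth and nonconvex, and each pair of workers has its own known, positive bound on second-order dissimilarity. Local gradients are exact and free, and each message is one vector in the span of what its sender has seen. The dimension and the smoothness constant are unrestricted. For every connected network with link prices, we prove that reaching gradient norm $\varepsilon$ from an initial gap $\Delta$ costs $\widetilde\Theta(M+\Gamma\Delta/\varepsilon^2)$. Here $M$ is the price of a minimum spanning tree, and $\Gamma$ is defined by a one-shot averaging problem that couples the network with the data. The hidden factors are polylogarithmic in the number of workers and in the ratio of the largest to the smallest dissimilarity. The bound is attained by activating random trees with probabilities fixed before training. Up to such factors, these policies also meet, in expectation, all the link or worker budgets that any adaptive protocol in the model can meet.

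**Index Terms**—*Decentralized Federated Learning, Non-IID Data, Probabilistic Communication, Lower Bounds.*

## 1 Introduction

In DFL, workers train a common model by exchanging vectors with their neighbors. Bandwidth at the network edge is scarce, so a designer must decide which links to use and how often. Liu *et al.* [1] proposed CEDFL, which assigns a probability to each link using the workers' traffic budgets and a matrix of pairwise data differences. They choose the probabilities by a search that they acknowledge to be suboptimal. Their work raises a basic question: *given the network and the pairwise differences, how little traffic suffices for training, and can probabilistic communication achieve it?*

Three difficulties stand in the way. 1) **Substitution:** a nearby worker can stand in for a distant one with similar data, so the value of a link depends on data throughout the network. 2) **Multiple time scales:** cheap and rough gradient corrections can be made often, while accurate ones must be rare. 3) **Mobility:** a protocol may move its model to wherever the current instance is easiest. A pattern of heterogeneity that is hard in one place may be easy in another.

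Existing guarantees simplify either the data or the network. Analyses under second-order similarity usually describe the data by one constant and count rounds [5], [6], [7]. Stratified sampling exploits groups of similar workers, but has no network [8]. Tyurin [9] finds the optimal training time on arbitrary graphs up to logarithms, for identical data and for unrelated data. Table 1 compares the closest results.

TABLE 1: Scope of the closest results.

| Work | Description of the data | Network | Guarantee |
|---|---|---|---|
| CEDFL [1] | pairwise | arbitrary, with budgets | convergence |
| Stratified PAGE [8] | groups | none | upper bound |
| Grace and Leon SGD [9] | identical or unrelated | arbitrary, with bandwidths | near-optimal time |
| This paper | pairwise | arbitrary, with prices or budgets | near-optimal traffic |

We work with span protocols, exact and free local gradients, and no restriction on the dimension or the smoothness constant (Section 2). Our contributions are as follows:

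- We determine the minimum traffic cost, up to logarithmic factors, for every priced network and every dissimilarity metric (Theorem 3). The main new tool is a fixed objective that detects which workers are advancing the model and confronts them with heterogeneity that is hard at their location.
- We show that probabilities fixed before training match any adaptive protocol on all expected budgets simultaneously, up to logarithmic factors (Theorem 4). We do not claim that these probabilities can always be computed in polynomial time.
- We evaluate the optimum for rings, grids with spatially drifting data, and multi-site networks. It is not determined by the dissimilarities between neighbors, or by the network and the metric taken separately (Section 4).

## 2 Preliminaries and Problem Formulation

### 2.1 Network Model

The network is a connected undirected graph on the workers $\mathcal M=\{1,\dots,m\}$, with $m\ge2$. Sending one vector over link $e$ costs $c_e>0$. For a subgraph $H$, let $V(H)$ be its set of workers and $c(H)$ the total price of its links. A single worker counts as a tree. Let $M$ be the price of a minimum spanning tree. Network distance means shortest-path distance under $c$.

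We use the linear-span model that is customary for distributed lower bounds [5], [10]. In a **span protocol**, each worker has a memory, which is a linear subspace of $\mathbb R^d$ and is initially $\{0\}$. A run is a finite sequence of two kinds of operations:

- Worker $i$ picks $x$ in its memory and adds $\nabla f_i(x)$ to the memory, where $f_i$ is its loss. This is free.
- A worker sends one vector from its memory to a neighbor, which adds it to its own memory. This costs the price of the link.

Finally, some worker outputs a vector from its memory. All choices may be random and may depend on the whole history. Thus control information is free, as in [1]. The model includes gossip, gradient tracking, local steps, momentum, token passing and adaptive link selection. It excludes coordinate-wise operations such as quantization.

### 2.2 Decentralized Federated Learning

The objective is $f=\frac1m\sum_i f_i$. A run *succeeds* if its output $x$ satisfies $\|\nabla f(x)\|\le\varepsilon$. An *instance* is a family of losses satisfying the following assumptions.

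**Assumption 1 (Smoothness and Initial Gap).** Every $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$, and $f(0)-\inf f\le\Delta$. The values of $d$ and $L>0$ are arbitrary and are given to the protocol.

**Assumption 2 (Pairwise Dissimilarity).** For a known metric $\theta$ on $\mathcal M$, the map $\nabla f_i-\nabla f_k$ is $\theta_{ik}$-Lipschitz for all $i,k$.

Assumption 2 takes the place of the measured weight divergence in [1]. It does not bound the size of $\nabla f_i-\nabla f_k$. The triangle inequality loses no generality, because positive pairwise bounds can be replaced by their shortest-path closure.

TABLE 2: Key Notations

| Symbol | Meaning |
|---|---|
| $D$, $\theta_{\min}$ | largest and smallest $\theta_{ik}$ with $i\ne k$ |
| $J$ | $\lceil\log_2(2mD/\theta_{\min})\rceil$ |
| $s_j$ | $D/2^j$, for $0\le j\le J$ |
| $\kappa$ | $\lfloor\log_2m\rfloor+1$ |

### 2.3 Multi-Scale Probabilistic Communication

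A **field** is a family $\phi=(\phi_i)_{i\in\mathcal M}$ of vectors in a Euclidean space with $\|\phi_i-\phi_k\|\le\theta_{ik}$. Its mean is $\bar\phi$. By Assumption 2, the vectors $(\nabla f_i(x)-\nabla f_i(x'))/R$ form a field whenever $\|x-x'\|\le R$.

A **probe at $r$** is a tree $H$ containing $r$, together with real weights $(a_i)_{i\in V(H)}$ that sum to one. A distribution of probes has **accuracy $s$** if

$$\mathbb E\Big\|\sum_{i\in V(H)}a_i\phi_i-\bar\phi\Big\|^2\le s^2\quad\text{for every field }\phi. \tag{1}$$

A **policy** consists of a leader $r$ and distributions $\mathbf P_0,\dots,\mathbf P_J$ of probes at $r$, where $\mathbf P_j$ has accuracy $\sqrt2s_j$. We always let $\mathbf P_0$ be the leader alone, and $\mathbf P_J$ a spanning tree with weights $1/m$. Let $p_e^j$ be the probability that a tree drawn from $\mathbf P_j$ contains link $e$. The links of one round are therefore sampled jointly.

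**Algorithm 1** Procedure at the Leader

1. Set $h=\varepsilon/(96JD)$, $T=\lceil16\Delta/(h\varepsilon)\rceil$, $\ell=\lceil L/D\rceil$ and $x_0=0$. Collect $g_0=\nabla f(0)$ along the tree of $\mathbf P_J$.
2. For $t=0,\dots,T-1$, perform Steps 3 and 4.
3. If $t\ge1$, let $j\le J$ be maximal such that $2^j$ divides $t$, and put $t'=t-2^j$. Draw a fresh probe from $\mathbf P_j$ and set
$$g_t=g_{t'}+\sum_{i\in V(H)}a_i\big(\nabla f_i(x_t)-\nabla f_i(x_{t'})\big). \tag{2}$$
4. Start from $y=x_t$ and repeat $\ell$ times: compute $v=g_t+\nabla f_r(y)-\nabla f_r(x_t)$, and if $\|v\|>\varepsilon/2$, replace $y$ by $y-(h/\ell)v/\|v\|$. Then set $x_{t+1}=y$.
5. Output $x_{t+1}$ for a uniformly random $t\in\{0,\dots,T-1\}$.

**The Worker Side:** Each worker in the sampled tree forwards $x_t$ and $x_{t'}$ to its children. It then returns to its parent the part of the sum in (2) that belongs to its subtree. Each link of the tree carries three messages.

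### 2.4 Convergence Analysis

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with any policy succeeds with probability at least $3/4$. The expected number of messages on link $e$ is the same for all instances and is at most*

$$p_e^J+4608\,\frac{J\Delta}{\varepsilon^2}\sum_{j=1}^Js_jp_e^j. \tag{3}$$

The proof is in Appendix A. The constant $L$ affects only the amount of local computation.

### 2.5 Problem Formulation

Fix the network, $\theta$, and $\Delta,\varepsilon>0$. A span protocol is *correct* if it succeeds with probability at least $3/4$ on every instance. We study two problems.

**Minimum cost.** Determine $\mathrm{OPT}$, the infimum over correct protocols of the worst-case expected cost.

**Budgets.** There are finitely many resources, with budgets $B_k>0$. A message on link $e$ consumes $W_{ke}\ge0$ units of resource $k$, and every link consumes some resource. The vector $B$ is *feasible* if some correct protocol has expected consumption at most $B_k$ for every $k$ and every instance. This covers link budgets, as well as the expected per-worker budgets in Eq. (20) of [1].

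## 3 Algorithm Design

### 3.1 Motivation for Algorithm Design

By (3), a probe of accuracy $s$ is used a number of times proportional to $s$. A policy should therefore keep the product of accuracy and price small at every scale.

For a field $\phi$ and a nonempty set $S$ of workers, let $\operatorname{res}(\phi,S)$ be the distance from $\bar\phi$ to the affine hull of $\{\phi_i:i\in S\}$. Define

$$Q_r(s)=\max_{\phi}\ \min\{c(H):H\text{ is a tree containing }r,\ \operatorname{res}(\phi,V(H))\le s\},$$

$$\Gamma=\min_{r\in\mathcal M}\ \sup_{s>0}\ sQ_r(s). \tag{4}$$

It suffices to consider fields in $\mathbb R^m$ with mean zero. The maximum is attained because trees have finitely many prices. The function $Q_r$ is nonincreasing, is at most $M$, and vanishes for $s\ge D$. The number $\Gamma$ depends only on the priced network and on $\theta$.

### 3.2 Algorithm Description

In the definition of $Q_r$, the tree is chosen after the field is known. The next lemma shows that a random tree does almost as well without this knowledge.

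**Lemma 2.** *For every worker $r$:*

*(a) For every $s>0$, some distribution of probes at $r$ has accuracy $\sqrt2s$ and uses only trees of price at most $Q_r(s)$.*

*(b) $Q_r(s_J)=M$, and $s_jQ_r(s_j)\ge\Gamma/2>0$ for some $j\in\{1,\dots,J\}$.*

The proof is in Appendix B.

**Algorithm 2** Policy Generation for Prices $c$

1. Choose a leader $r$ that attains the minimum in (4).
2. For $1\le j<J$, obtain $\mathbf P_j$ from Lemma 2(a) with $s=s_j$.
3. Use a minimum spanning tree for $\mathbf P_J$.

### 3.3 Optimality

**Theorem 3.** *For every priced network, every metric $\theta$ and all $\Delta,\varepsilon>0$, the minimum cost of span protocols under Assumptions 1 and 2 satisfies*

$$\frac34\max\Big\{M,\ \frac{\Gamma\Delta}{1024\,\kappa^2J\,\varepsilon^2}\Big\}\ \le\ \mathrm{OPT}\ \le\ M+4608\,J^2\,\frac{\Gamma\Delta}{\varepsilon^2}. \tag{5}$$

*Algorithms 1 and 2 achieve the upper bound. Moreover, there is one instance on which every successful run costs at least the maximum in (5).*

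For the upper bound, multiply (3) by $c_e$, sum over the links, and use $s_jQ_r(s_j)\le\Gamma$. The lower bound is proved in Appendix C. Since it holds for every run on one instance, it applies even to a scheduler that knows all the losses in advance.

**Theorem 4.** *Suppose that $B$ is feasible in the sense of Section 2.5. Then there is a random choice of policy, made before training and independently of the instance, with which Algorithm 1 is correct and has expected consumption $O(\kappa^2J^3)B_k$ for every resource $k$. The implied constant is absolute.*

The proof is in Appendix D.

**Discussion:** Theorem 4 supports the premise of [1] in a strong form. When $\theta$ is known, reacting to the course of training can improve worst-case budgets only by logarithmic factors. The theorems measure traffic rather than time, and they concern the regime where local losses may be much more curved than their differences. For $\varepsilon^2\le D\Delta$, our hard instances have $L\le D\cdot\mathrm{poly}(m,D/\theta_{\min})$. We do not claim the lower bound under the further restriction $L=O(D)$.

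## 4 Performance Evaluation

Our evaluation is analytical. By Theorem 3, the quantity to compute is $\Gamma$. The proofs are in Appendix E.

### 4.1 Rings

Let $E_r(n)$ be the average, over all workers, of the $\theta$-distance to the set of workers within $n$ hops of $r$.

**Proposition 5.** *On a ring with unit prices and any metric $\theta$,*
$$\Gamma^\circ\le\Gamma\le2\Gamma^\circ,\qquad\text{where }\ \Gamma^\circ=\min_r\max_{n\ge0}\,(n+1)E_r(n).$$

For example, take three equal classes of workers, with dissimilarity $1$ across classes and $1/m$ within a class. If the classes repeat cyclically around the ring, then $\Gamma\le2$. If they occupy three arcs, taking $n=\lfloor m/6\rfloor$ gives $\Gamma\ge m/18$. This quantifies the benefit of placing dissimilar workers next to each other, which motivates [1] and [4].

The bound $\Gamma\ge m/18$ also holds when all pairs have dissimilarity $1$. That metric agrees with the cyclic placement on every link. Hence the dissimilarities between neighbors can leave $\Gamma$ undetermined by a factor of order $m$.

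### 4.2 Grids with Spatially Drifting Data

**Proposition 6.** *Fix $q\ge1$. On the grid $\{1,\dots,n\}^q$ with $n\ge8$, unit prices and $\theta_{ik}=\|i-k\|_\infty/n$,*
$$\Gamma=\Theta\big(\max\{m^{1/q},\,m^{1/2-1/q}\}\big),$$
*with constants that depend only on $q$.*

Below dimension four, the dominant expense is crossing the network. Above it, the dominant expense is resolving fine differences in the data.

For $q=4$, the coefficient of $\Delta/\varepsilon^2$ is $\widetilde\Theta(m^{1/4})$ single-hop messages. For comparison, the stratified bound of [8] with $g$ equal boxes has a coefficient of order $\max\{\sqrt m\,g^{-1/4},gL\}$. For $L\ge1$ this is at least $m^{2/5}$, before any routing is paid for.

### 4.3 Multi-Site Networks

Let the data classes be the points of $\mathbb F_q^\nu$, where $q$ is a prime power and $\nu\ge2$. A *site* is specified by an affine hyperplane and has one worker for each point of that hyperplane. The workers of a site form a star with link price $m^{-2}$. The centers of any two sites are joined at price $1$. The dissimilarity is $1$ across classes and $m^{-2}$ within a class.

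**Proposition 7.**

*(a) Let $\nu=2$. If the sites are all $q(q+1)$ lines, then $\Gamma\le4$. If they are the $q$ vertical lines, each repeated $q+1$ times, then $\Gamma\ge\sqrt q/6=\Omega(m^{1/6})$.*

*(b) Let $q=2$ and let the sites be all affine hyperplanes. Then $\Gamma\ge1/2$. If the requirement that $H$ contain $r$ is removed from (4), the resulting quantity is $O(m^{-1/4})$.*

The two systems in (a) have the same priced network and isometric dissimilarities. In both, the best choice of $t\le q$ sites covers exactly $tq$ classes. Thus the cuts of the network, the clustering costs of the data and these coverage numbers together do not determine $\Gamma$. The way in which the sites overlap matters as well.

Part (b) shows why the root in (4) is needed. For each fixed field, some site can estimate the mean accurately by itself, so one might expect a random or moving leader to be polynomially cheaper. Theorem 3 rules this out.

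## 5 Related Works

MATCHA [2] and NetMax [3] randomize link use to shorten training, and D-Cliques [4] builds a topology around label skew. CEDFL [1] combines pairwise data differences, budgets and link probabilities, and is the source of our question. Token methods [19] also reduce the total number of messages by advancing few copies of the model.

Round complexity under a single similarity constant is studied in [5], [7] for convex losses and in [6] for nonconvex losses. The closest sampling result is [8], which analyzes PAGE under general unbiased samplings. The closest network result is [9]. It includes gradient noise and computation times, which we omit, but its heterogeneous bound depends on the global minimum cut and does not exploit similarity.

Several of our ingredients are borrowed. Estimator (2) is a form of recursive and nested variance reduction [11], [12], arranged like the binary counter of [13]. The corrected local gradient goes back to DANE [14]. Estimating the mean of a Lipschitz function is a classical quadrature problem [18], and Appendix E uses its standard nearest-point, stratification and disjoint-support arguments. Nonconvex chains that reveal one coordinate at a time come from [15]. Lemma 11 is the ball-growing decomposition of [16], [17]. To our knowledge, the characterization by (4) and the location-dependent chain of Appendix C are new.

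## 6 Conclusion

For span protocols on smooth nonconvex problems, the two numbers $M$ and $\Gamma$ determine the minimum traffic up to logarithmic factors, on every network and for every dissimilarity metric. Multi-scale probabilistic communication attains this minimum up to the same kind of factor. Efficient policy computation on general networks, the strongly convex analogue, and lower bounds for quantized messages are not settled here.

## Appendix A: Proof of Theorem 1

**Estimation error.** Let $\zeta_t=g_t-\nabla f(x_t)$. Each round moves the model by at most $h$. Hence the gradient differences in (2), divided by $2^jh$, form a field. This field is determined before the probe is drawn, so (1) gives
$$\mathbb E\|\zeta_t-\zeta_{t'}\|\le\sqrt2s_j2^jh=\sqrt2Dh.$$
Level $J$ is exact, so $\zeta_t=0$ whenever $2^J$ divides $t$. For other $t$, the map $t\mapsto t'$ clears the lowest nonzero binary digit. It reaches a multiple of $2^J$ within $J$ applications, and therefore $\mathbb E\|\zeta_t\|\le\sqrt2JDh$. Put $\beta_t=\|\zeta_t\|+2Dh$. Since $J\ge2$,
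$$\mathbb E\beta_t\le3JDh=\varepsilon/32. \tag{6}$$

**Descent.** The map $\nabla f_r-\nabla f$ is $D$-Lipschitz. Thus $\|v-\nabla f(y)\|\le\|\zeta_t\|+Dh$ throughout Step 4. Since $Lh/\ell\le Dh$, each move decreases $f$ by at least $(h/\ell)(\varepsilon/2-\beta_t)$. Let $h_t\le h$ be the total length of the moves in round $t$. Summing over all moves gives
$$\frac\varepsilon2\sum_th_t\le\Delta+h\sum_t\beta_t.$$
For a uniformly random $t$, this inequality and (6) imply
$$\Pr(h_t=h)\le\frac{2\Delta}{Th\varepsilon}+\frac1{16}\le\frac3{16},\qquad\Pr(\beta_t>\varepsilon/2)\le\frac1{16}.$$
If $h_t<h$, the round ends at a point where $\|v\|\le\varepsilon/2$, so $\|\nabla f(x_{t+1})\|\le\varepsilon/2+\beta_t$. The success probability is therefore at least $3/4$.

**Traffic.** Step 1 sends one message on each link of the spanning tree. Level $0$ sends nothing. Level $j\ge1$ is used at most $(T-1)/2^j\le1536\,Js_j\Delta/\varepsilon^2$ times, with three messages per sampled link. This proves (3). The schedule does not depend on the losses. ∎

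## Appendix B: Proof of Lemma 2

(a) The Gram matrices of fields with mean zero form the compact convex set
$$\mathcal X=\{X\succeq0:\ X\mathbf 1=0,\ X_{ii}+X_{kk}-2X_{ik}\le\theta_{ik}^2\ \text{for all }i,k\}.$$
Extend the weights of a probe by zero. Its squared error is then $a^\top Xa$. Each $X\in\mathcal X$ admits a probe at $r$ of price at most $Q_r(s)$ with $a^\top Xa\le s^2<2s^2$. By compactness, finitely many such probes suffice to give the strict inequality on all of $\mathcal X$. The error is linear in $X$. By the minimax theorem, some distribution on these probes satisfies $\mathbb E\,a^\top Xa\le2s^2$ for every $X\in\mathcal X$.

(b) Consider the field $\phi_i=\theta_{\min}\mathbf e_i/\sqrt2$, where the $\mathbf e_i$ are orthonormal. A set that misses a worker has residual at least $\theta_{\min}/(\sqrt2m)>s_J$. Hence $Q_r(s)=M$ for $s\le s_J$, and $\Gamma\ge s_JM>0$. For $s_j\le s<s_{j-1}$ we have $sQ_r(s)\le2s_jQ_r(s_j)$. It follows that
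$$\Gamma\le\sup_ssQ_r(s)\le2\max_{1\le j\le J}s_jQ_r(s_j).\qquad∎$$

## Appendix C: Proof of the Lower Bound in Theorem 3

### C.1 The spanning-tree term and normalization

On $\mathbb R^m$, let $f_i(x)=(m\varepsilon^2/\Delta)\|x\|^2-2m\varepsilon x_i$. The differences between these losses are linear, and the initial gap is $\Delta$. If $x_i=0$, then $|\partial_if(x)|=2\varepsilon$. A worker other than $i$ can hold a vector with $x_i\ne0$ only after a chain of messages from $i$. So the links used in a successful run connect all workers, and the run costs at least $M$.

For the second term, we may assume that $D=1$ and $\varepsilon=1/2$. Indeed, an instance $\tilde f_i$ for the metric $\theta/D$ and the gap $D\Delta/(4\varepsilon^2)$ yields the instance $f_i(x)=(4\varepsilon^2/D)\tilde f_i(Dx/(2\varepsilon))$, and $\Gamma$ is linear in the scale of $\theta$. In this normalization we must force the cost
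$$\Gamma\Delta/(256\,\kappa^2J). \tag{7}$$

### C.2 A chain that detects who advances it

A **stage** consists of a number $s\in(0,1/2]$, a partition of $\mathcal M$ into clusters, and a mean-zero field $\phi^A$ in $\mathbb R^m$ for each cluster $A$. A set $S$ of workers **clears** the stage if

- $S$ meets more than $\kappa$ clusters, or
- $S$ meets a cluster $A$ for which $\operatorname{res}(\phi^A,S)\le s$.

We turn any sequence of $N$ stages into an instance. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Put
$$\sigma_R(t)=t-\int_{-\infty}^t\psi(u-R-1)\,du.$$
Then $\sigma_R(t)=t$ and $\sigma_R'(t)=1$ for $t\le R$, and $\sigma_R\le R+1$ everywhere. For a given stage, set
$$K=20,\quad\eta=\frac{\theta_{\min}}2,\quad\gamma=\frac{\eta^2}{m+1},\quad\lambda=1+\frac3s,\quad Y^*=\kappa(\lambda+1)+1.$$

Take orthonormal vectors $\mathbf e_0$ and $\mathbf e_A$, one for each cluster, and let $w_A=\mathbf e_0+\eta\mathbf e_A$. Write $w_i=w_A$ for $i\in A$. The mean $\bar w$ of the $w_i$ satisfies $1\le\|\bar w\|\le2$. Also let $u_i^A=(s,\phi_i^A)$, whose mean over $i$ is $\bar u=(s,0)$.

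The stage has the following variables:

- a vector $z$ in the span of $\mathbf e_0$ and the $\mathbf e_A$;
- a scalar $y_A$ and a vector $v_A\in\mathbb R^{1+m}$ for each cluster;
- a scalar output $b$.

Its input $b'$ is the output of the preceding stage, or the constant $4$ for the first stage. Define $Y=\sum_A\sigma_\lambda(y_A)$ and
$$G_A=\psi(\langle w_A,Kz\rangle-2)\prod_{A'\ne A}\psi\big(\langle w_A-w_{A'},Kz\rangle/\gamma\big),$$
$$C=\big(1-\psi(Y-Y^*)\big)\prod_A\Big[1-\psi(y_A-\lambda)\,\psi\big(1-\|Kv_A-y_A\bar u\|^2\big)\Big].$$
These functions take values in $[0,1]$ and have bounded first and second derivatives. Choose $0<\xi\le1/(m+1)$ such that $\xi(\|\nabla C\|+\sum_A\|\nabla G_A\|)\le1/10$ everywhere. Let
$$\begin{aligned}F={}&\frac1{2K}\Big(\|Kz-b'\bar w\|^2+\sum_A\|Kv_A-y_A\bar u\|^2\Big)-\sigma_{Y^*}(Y)-\sigma_4(b)\\&+\xi\sum_A(1-G_A)\sin(y_A/\xi)+\xi\,C\sin(b/\xi),\\F_i={}&F-b'\langle w_i-\bar w,z\rangle-\sum_Ay_A\langle u_i^A-\bar u,v_A\rangle.\end{aligned}$$
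Let $f_i$ be the sum of the $F_i$ over the stages. Then $f$ is the sum of the $F$.

The roles of the variables are as follows. Workers that move $z$ toward its target leave the mark of their own cluster on it. This mark releases $y_A$ through $G_A$, and $y_A$ switches on the field $\phi^A$. The function $C$ releases the output when $v_A$ approximates the mean of that field, or when too many clusters have been released.

The partial derivatives are
$$\begin{aligned}\nabla_zF_i&=Kz-b'w_i-\xi\textstyle\sum_A\sin(y_A/\xi)\nabla_zG_A,\\\nabla_{v_A}F_i&=Kv_A-y_Au_i^A+\xi\sin(b/\xi)\nabla_{v_A}C,\\\partial_{y_A}F_i&=-\sigma'_{Y^*}(Y)\sigma'_\lambda(y_A)+(1-G_A)\cos(y_A/\xi)+\xi\sin(b/\xi)\partial_{y_A}C\\&\qquad-\langle\bar u,Kv_A-y_A\bar u\rangle/K-\langle u_i^A-\bar u,v_A\rangle,\\\partial_bF_i&=-\sigma_4'(b)+C\cos(b/\xi),\\\partial_{b'}F_i&=-\langle\bar w,Kz-b'\bar w\rangle/K-\langle w_i-\bar w,z\rangle.\end{aligned} \tag{8}$$
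The derivatives of $F$ are obtained by replacing $w_i$ and $u_i^A$ by their means.

**Dissimilarity.** The difference $f_i-f_k$ is a linear term plus bilinear forms on the disjoint groups of variables $(b',z)$ and $(y_A,v_A)$. Their Hessians have norms $\|w_i-w_k\|\le\sqrt2\eta$ and $\|\phi_i^A-\phi_k^A\|$. For $i\ne k$, both are at most $\theta_{ik}$. So Assumption 2 holds.

**Smoothness.** The first two derivatives of $G_A$ and $C$ are bounded by polynomials in $m$ and $1/\theta_{\min}$, and $1/\xi$ can be chosen polynomial too. The Hessian of each $F_i$ is therefore polynomially bounded. Each variable occurs in at most two stages, so the same holds for $f_i$, independently of $N$.

**Initial gap.** We have $f(0)\le2$ and $F\ge-(Y^*+7)$. Since $Y^*\le4\kappa/s+1$ and $\kappa/s\ge4$,
$$f(0)-\inf f\le\sum_{\text{stages}}8\kappa/s. \tag{9}$$

**Lemma 8.** *If $\|\nabla f(x)\|\le1/2$, then the output of every stage exceeds $4$.*

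*Proof.* By (8) and the choice of $\xi$, every stage satisfies $\|Kz-b'\bar w\|\le1$ and $\|Kv_A-y_A\bar u\|\le1$ for all $A$. In particular, $|\partial_{b'}F|\le1/10$ in every stage.

Consider a stage with $b'\ge4$, and let $A$ maximize $\langle w_A,Kz\rangle$. Then
$$\langle w_A,Kz\rangle\ge\langle\bar w,Kz\rangle\ge\|\bar w\|(4\|\bar w\|-1)\ge3,$$
so $G_A=1$. If both $Y<Y^*$ and $y_A\le\lambda$, then $\partial_{y_A}f\le-1+1/10+1/20$, a contradiction. Hence $Y\ge Y^*$ or $y_A>\lambda$, and in either case $C=0$. Now $b\le4$ would give $\partial_bf\le-1+1/10$. Thus $b>4$, and the lemma follows by induction. ∎

For a nonempty set $S$ of workers, let $U_n(S)$ be the subspace described by these conditions:

- The variables of stages before $n$ are arbitrary, and those of stages after $n$ are zero.
- In stage $n$, $b=0$ and $z\in\operatorname{span}\{w_i:i\in S\}$.
- If a cluster $A$ of stage $n$ meets $S$, then $y_A$ is arbitrary and $v_A\in\operatorname{span}\{u_i^A:i\in S\}$. Otherwise $y_A=0$ and $v_A=0$.

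**Lemma 9.** *If $S$ does not clear stage $n$, then $\nabla f_i$ maps $U_n(S)$ into itself for every $i\in S$.*

*Proof.* Let $x\in U_n(S)$. In each later stage, the input and all variables are zero. There $G_A=0$ and $C=1$, so all five expressions in (8) vanish. It remains to check the variables of stage $n$.

*The output.* At most $\kappa$ of the $y_A$ are nonzero, so $Y\le Y^*-1$. Suppose that the factor of $C$ belonging to a cluster $A$ differs from $1$. Then $y_A>\lambda-1=3/s$, so $A$ meets $S$. Also $\|Kv_A-y_A\bar u\|<\sqrt2$. Write $Kv_A/y_A=\sum_{k\in S}\alpha_ku_k^A$. This vector is within $s/2$ of $(s,0)$, and hence
$$\sum_k\alpha_k\ge\frac12,\qquad\Big\|\sum_k\alpha_k\phi_k^A\Big\|\le\frac s2.$$
Dividing by $\sum_k\alpha_k$ gives $\operatorname{res}(\phi^A,S)\le s$, contrary to the hypothesis. So $C=1$ and $\partial_bf_i=0$.

*The vector $z$.* Write $Kz=\sum_A\alpha_Aw_A$, with $\alpha_A=0$ for clusters that miss $S$. Then
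$$\langle w_A,Kz\rangle=\sum_{A'}\alpha_{A'}+\eta^2\alpha_A.$$
Suppose that $G_A>0$. The first factor of $G_A$ gives $\langle w_A,Kz\rangle>1$, so $\max_{A'}\alpha_{A'}>1/(m+1)$. The other factors give $\alpha_A>\max_{A'}\alpha_{A'}-1/(m+1)>0$. Thus $A$ meets $S$.

In this case $\nabla_zG_A$ is a combination of $w_A$ and of vectors $w_A-w_{A'}$ with $\alpha_{A'}>\alpha_A>0$, because $\psi'$ vanishes on $[0,\infty)$. All these clusters meet $S$. If instead $G_A=0$, then $\nabla_zG_A=0$, since $G_A\ge0$. By (8), $\nabla_zf_i$ lies in the required span.

*The remaining variables.* If $A$ misses $S$, we have just shown that $G_A=0$. Then (8) gives $\partial_{y_A}f_i=-1+1=0$ and $\nabla_{v_A}f_i=0$. If $A$ meets $S$, then $\nabla_{v_A}f_i=Kv_A-y_Au_i^A$ lies in the required span. ∎

### C.3 What every successful run must pay

**Lemma 10.** *For every successful run, there are connected subgraphs $H_1,\dots,H_N$ such that consecutive subgraphs share a worker, $V(H_n)$ clears stage $n$ for every $n$, and the run costs at least $\sum_nc(H_n)$.*

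*Proof.* For the analysis, give each worker a list $(H_1,\dots,H_n)$ with $n\le N+1$, and call $n$ its *rank*. Let $U_{N+1}(S)$ be the whole space. We maintain four properties.

1. The graphs are connected, consecutive ones share a worker, and the owner of the list lies in $H_n$.
2. The graphs $H_1,\dots,H_{n-1}$ clear their stages. If $n\le N$, then $H_n$ does not.
3. Each link of $H_k$ has carried a message whose sender had rank $k$ at the time.
4. The owner's memory lies in $U_n(V(H_n))$.

Worker $i$ starts with the list $(\{i\})$. Initially and after each change, it appends the one-vertex graph $\{i\}$ for as long as its rank is at most $N$ and its last graph clears the corresponding stage. When worker $i$ receives a message over link $e$, there are three cases.

- If the sender has lower rank, nothing changes.
- If the ranks are equal, $i$ adds $e$ and the sender's last graph to its own last graph.
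- If the sender has higher rank, $i$ adopts the sender's list and adds $e$ to the last graph.

These rules preserve Properties 1–3. They preserve Property 4 because $U_n(S)$ grows with $S$ and lies in $U_{n+1}(S')$ for every $S'$. Gradient evaluations preserve Property 4 by Lemma 9.

By Lemma 8, a successful output has $b\ne0$ in stage $N$. The worker that produces it therefore has rank $N+1$. Take the first $N$ graphs in its list. By Property 3, different graphs are paid for by different messages. ∎

### C.4 Choosing the stages

**Lemma 11** (cf. [16], [17]). *For every $\rho>0$, the workers can be partitioned into clusters of network diameter at most $2\kappa\rho$ so that every set of network diameter at most $\rho$ meets at most $\kappa$ clusters.*

*Proof.* Work in phases. At the start of a phase, all unclustered workers are active. Pick an active worker. Take the least integer $t\ge0$ such that its ball of radius $(t+1)\rho$ has at most twice as many active workers as its ball of radius $t\rho$. Then $2^t\le m$, so $t<\kappa$. Make the active workers of the smaller ball a cluster, and deactivate the larger ball. Repeat until no worker is active.

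Clusters of the same phase are more than $\rho$ apart. Each phase clusters at least half of the remaining workers, so there are at most $\kappa$ phases. ∎

Put $R_j=2^{j-1}\Gamma$ and $\rho_j=R_j/(8\kappa)$. By Lemma 2(b), we can assign each worker $r$ a *type* $j\in\{1,\dots,J\}$ with $Q_r(s_j)\ge R_j$. Fix a mean-zero field $\phi^r$ such that
$$\operatorname{res}(\phi^r,V(H))>s_j\quad\text{for every connected }H\ni r\text{ with }c(H)<R_j. \tag{10}$$

A *stage of level $j$* uses $s=s_j$ and the partition of Lemma 11 with $\rho=\rho_j$. Its clusters have diameter at most $R_j/4$. If some worker $r$ of type $j$ is within distance $R_j/4$ of a cluster $A$, set $\phi^A=\phi^r$ for one such $r$. Otherwise set $\phi^A=0$.

A *block of order $1$* is one stage of level $1$. A *block of order $j>1$* consists of two blocks of order $j-1$, followed by one stage of level $j$. It contains $2^{j-k}$ stages of level $k$ for each $k\le j$. Let $J^*$ be the largest type. Our chain will be a concatenation of blocks of order $J^*$. Fix a successful run and the graphs given by Lemma 10.

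**Lemma 12.** *If one of the graphs of a block of order $j$ contains a worker of type $j$, then the graphs of that block have total price greater than $\rho_j$.*

*Proof.* Suppose not. The union of these graphs is connected, so it has diameter at most $\rho_j$. Let $H$ be the last of them, which clears a stage of level $j$. By Lemma 11, $H$ meets at most $\kappa$ clusters of that stage. It must therefore meet a cluster $A$ with $\operatorname{res}(\phi^A,V(H))\le s_j$.

The cluster $A$ is within $\rho_j\le R_j/4$ of a worker of type $j$. So $\phi^A=\phi^r$ for some $r$ of type $j$ within $R_j/4$ of $A$. This worker is within $R_j/2$ of $H$. Joining it to $H$ by a shortest path gives a connected graph of price at most $R_j/2+\rho_j<R_j$, and does not increase the residual. This contradicts (10). ∎

For each stage of level $1$, choose a worker in its graph. If that worker has type $j$, mark the block of order $j$ that contains the stage. Any two blocks are nested or disjoint. Hence the maximal marked blocks are disjoint and cover all stages of level $1$.

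A marked block of order $j$ has $2^{j-1}$ stages of level $1$. By Lemma 12, its graphs cost more than $2^{j-1}\Gamma/(8\kappa)$. Consequently, a chain of $n$ blocks of order $J^*$ forces a cost of at least
$$n\,2^{J^*-1}\Gamma/(8\kappa). \tag{11}$$

By (9), each of these $n$ blocks contributes at most $8\kappa J2^{J^*}$ to the initial gap. Take $n=\lfloor\Delta/(8\kappa J2^{J^*})\rfloor$. If $n\ge1$, the chain satisfies Assumption 1. Moreover $n\ge\Delta/(16\kappa J2^{J^*})$, so (11) is at least (7). If $n=0$, then
$$M\ge R_{J^*}>\Gamma\Delta/(16\kappa J),$$
and the instance of Section C.1 already forces (7).

One of the two instances thus forces the maximum in (5) on every successful run. A correct protocol succeeds with probability at least $3/4$, which proves the theorem. ∎

## Appendix D: Proof of Theorem 4

Give the resources strictly positive prices $\pi$, and put $c=W^\top\pi$. All link prices are then positive. The protocol that meets the budgets has expected cost at most $\langle\pi,B\rangle$. By Theorem 3, the policy of Algorithm 2 for these prices has an expected consumption vector $u$ with
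$$\langle\pi,u\rangle\le\Lambda\langle\pi,B\rangle,\qquad\Lambda=O(\kappa^2J^3). \tag{12}$$
The factor $\Lambda$ does not depend on $\pi$. By Theorem 1, $u$ does not depend on the instance.

Let $\mathcal U$ be the convex hull of these vectors over all $\pi$. Suppose that $\mathcal U$ misses the open convex set $\{u:u_k<2\Lambda B_k\text{ for all }k\}$. By separation, some nonzero $\pi\ge0$ satisfies $\langle\pi,u\rangle\ge2\Lambda\langle\pi,B\rangle>0$ for all $u\in\mathcal U$.

Apply (12) to the prices $\pi+\tau\mathbf 1$ with $\tau>0$. Since consumption is nonnegative, the resulting $u\in\mathcal U$ satisfies $\langle\pi,u\rangle\le\Lambda\langle\pi+\tau\mathbf 1,B\rangle$. This is a contradiction for small $\tau$.

Hence a finite mixture of policies consumes less than $2\Lambda B_k$ of every resource in expectation. Each policy in the mixture is correct by Theorem 1. ∎

## Appendix E: Proofs of Propositions 5–7

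We use three observations.

**(i) Sampling.** If a distribution of probes at $r$ has accuracy $s$ and all its trees cost at most $R$, then $Q_r(s)\le R$. Indeed, for each field some probe has error at most $s$.

**(ii) Distance to a ball.** With unit prices, let $\phi_i$ be the $\theta$-distance from $i$ to the set of workers within $n$ hops of $r$. This field vanishes on every tree at $r$ of price at most $n$, and its mean is $E_r(n)$. Hence $\sup_ssQ_r(s)\ge(n+1)E_r(n)$.

**(iii) Separated groups.** Suppose that the workers form $g\ge2$ equal groups, with dissimilarity at least $\delta$ across groups. Suppose also that a tree meeting $t$ groups costs at least $t-1$. Give group $k$ the vector $\delta\mathbf e_k/\sqrt2$. A tree of price below $\lfloor g/2\rfloor$ misses at least $g/2$ groups, so its residual is at least $\delta/(2\sqrt g)$. Thus $\Gamma\ge\delta\sqrt g/6$.

**Proposition 5.** The lower bound is (ii). For the upper bound, fix $r$ and $s$, and let $n$ be least with $E_r(n)\le s$. Replace each worker by its $\theta$-nearest worker within $n$ hops of $r$. This defines a probe of accuracy $s$ and price at most $2n$. If $n=0$, then $Q_r(s)=0$. Otherwise $sQ_r(s)\le2nE_r(n-1)$. ∎

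**Proposition 6.** Observation (ii) with radius $\lfloor n/8\rfloor$ gives $\Gamma=\Omega(n)$, because a constant fraction of the workers differ from $r$ by at least $n/4$ in the first coordinate. Observation (iii) with singleton groups gives $\Gamma\ge\sqrt m/(6n)$.

For the upper bound, split each axis into $b\le n$ nearly equal intervals. Sample one worker uniformly and independently from each box, and weight it by the box's share of the workers. Each box has $\theta$-diameter at most $1/b$ and weight at most $(2/b)^q$. The estimate is unbiased and has accuracy $2^{q/2}b^{-1-q/2}$. It is exact when $b=n$. Joining the samples of adjacent boxes, and joining $r$ to the sample of its own box, costs $O(nb^{q-1})$.

Given $s<1$, take the least $b$ for which the stated accuracy is at most $s$, or $b=n$ if there is none. Then $s=O(b^{-1-q/2})$, and (i) gives
$$sQ_r(s)=O(nb^{q/2-2})=O(\max\{n,n^{q/2-1}\}).$$
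Since $m=n^q$, the bounds match. ∎

**Proposition 7.** All links inside sites together cost at most $1/m$. Also $M\le m$, so accuracies $s<m^{-2}$ contribute at most $1/m$ to the supremum in (4).

Given a field $\phi$, let $\mu_x$ be the mean of $\phi_i-\bar\phi$ over the class $x$. The classes have equal size, so $\sum_x\mu_x=0$. Moreover $\|\mu_x\|\le1$, and every worker $i$ in class $x$ satisfies $\|\phi_i-\bar\phi-\mu_x\|\le m^{-2}$.

A uniformly random affine hyperplane $P$ contains all points equally often, and all pairs of distinct points equally often. Since $\sum_{x\ne x'}\langle\mu_x,\mu_{x'}\rangle\le0$, the average of $\mu_x$ over $P$ has mean zero and second moment at most $1/|P|$. When the sites are all the hyperplanes, averaging over $t$ independent random sites therefore has accuracy
$$(tq^{\nu-1})^{-1/2}+m^{-2}. \tag{13}$$
Averaging over $q$ distinct parallel hyperplanes has accuracy $m^{-2}$.

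(a) Let the sites be all the lines. For $2/q\le s\le1$, use (13) with $t=\lceil4/(s^2q)\rceil$. The price from any root is at most $t+1$, so $sQ_r(s)\le4/(sq)+2s\le4$. For $m^{-2}\le s<2/q$, parallel lines give $sQ_r(s)\le2(q+1)/q\le3$. Hence $\Gamma\le4$.

For the repeated vertical lines, apply (iii) with one group for each of the $q$ lines. In both systems $m=q^2(q+1)$.

(b) Fix $r$. Let $\phi_i=0$ if the class of $i$ occurs in the site of $r$, and $\phi_i=1$ otherwise. A tree at $r$ of price below $1$ stays in that site and has residual $1/2$. Hence $\Gamma\ge1/2$.

Now remove the root requirement. By (13) with $t=1$, every field has a site with residual at most $s^*=2^{(1-\nu)/2}+m^{-2}$, and this site costs at most $1/m$. For $m^{-2}\le s<s^*$, two complementary sites suffice and cost at most $2$. The supremum is thus at most $\max\{2s^*,1/m\}$. This is $O(m^{-1/4})$, because $m=2^\nu(2^\nu-1)$. ∎
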